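# Primal-Dual Convergence without Quadratic Growth: From a Product Error Bound to Market Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear rates for the primal-dual hybrid gradient method (PDHG) usually rest on a growth constant, which can be arbitrarily small even for a Fisher market with two buyers and two goods. We replace growth by a *product error bound*, which limits only the interaction between primal and dual perturbations. If it holds and a saddle point exists, restarted Halpern PDHG with an oscillating step-size ratio reaches KKT residual $\varepsilon$ in $O(\log^2(1/\varepsilon))$ steps, with a factor linear in the constant of the bound.

We verify the bound for the Eisenberg–Gale program with prices in a positive box and arbitrary continuous, concave, homogeneous gross-substitutes utilities. Suppose there are $n$ buyers and $m$ goods, and the normalized equilibrium prices are known to be at least $1/\Lambda$. Then $O(\log\Lambda)$ rescaled runs find an $\varepsilon$-equilibrium in $O(m\sqrt n\,(\log^3\Lambda+\log^2(1/\varepsilon)))$ steps in total. All bounds count steps with exact proximal maps.

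## 1 Introduction

Let $f$ and $g$ be closed proper convex functions on Euclidean spaces, and let $A$ be a linear map with $\|A\|\le a$, where $a>0$. We study the saddle problem

$$\min_x\max_y\ \mathcal L(x,y)=f(x)+\langle y,Ax\rangle-g(y). \tag{1}$$

Constraints $Ax\le s$ correspond to $g(y)=\langle s,y\rangle$ on $y\ge0$. We write $z=(x,y)$ and assume throughout that the set $\mathcal Z^\star$ of saddle points is nonempty.

Liu and Li [1] pass from a KKT error bound to quadratic growth of the smoothed duality gap of [2], with Fisher markets as the intended application. Such growth makes PDHG [3] converge linearly [2, 4, 5]. It does not bound the work in terms of the size of the market, because the growth constant degenerates near ties between utilities (Proposition 2).

We show that a different condition can take its place.

- Theorem 1 gives a polylogarithmic iteration bound for (1) under a product error bound. It assumes no growth, smoothness, separability or uniqueness.
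- Theorem 2 treats Fisher markets with homogeneous gross-substitutes utilities, including linear ones. The utilities and budgets affect the iteration bound only through the logarithm of a lower bound on the prices.
- Theorem 3 treats quasi-linear markets with substitutes and bounded consumption sets. It includes weighted polymatroid intersection.

The method is restarted Halpern PDHG [6] with a prescribed rule for the step-size ratio, a parameter that solvers tune heuristically [7]. Geometric parameter cycles go back to alternating direction methods [8], and the pairing of scaling with proximity bounds is classical for separable programs [9]. As in [1, Lemma 2], the analysis begins by splitting a gap into a primal part and a dual part.

## 2 Product Error Bound

**Definition 1.** *A KKT residual at $z=(x,y)$ is any $v=(c,b)$ in*
$$F(z)=\big(\partial f(x)+A^Ty\big)\times\big(\partial g(y)-Ax\big).$$
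*We denote by $\mathcal C$ and $\mathcal B$ the sets of all first and all second components of KKT residuals.*

The operator $F$ is monotone, and its zeros form $\mathcal Z^\star$. In particular, $0\in\mathcal C$ and $0\in\mathcal B$.

**Definition 2.** *The perturbed value of (1) is*
$$V(c,b)=\sup_{y\in\operatorname{dom}g}\ \inf_{x\in\operatorname{dom}f}\ \{\mathcal L(x,y)-\langle c,x\rangle+\langle b,y\rangle\}.$$
*With $V^\star=V(0,0)$, the interaction term is*
$$I(c,b)=V(c,b)-V(c,0)-V(0,b)+V^\star .$$

**Assumption 1** (product error bound)**.** *The function $V$ is finite on $\mathcal C\times\mathcal B$, and for some $\chi\ge0$,*
$$|I(c,b)|\le\chi\,\|c\|\,\|b\|\qquad\text{for all }c\in\mathcal C,\ b\in\mathcal B. \tag{2}$$

For comparison, suppose that $V$ is twice differentiable. A KKT error bound controls its whole Hessian at the origin. Condition (2) leaves both diagonal blocks free, and these are the blocks that measure primal and dual growth. When (1) is a nonsingular linear system, that is, $f=0$ and $g$ is linear, we have $I(c,b)=\langle A^{-T}c,b\rangle$. In that case $\|A\|\chi$ can be taken to be the condition number of $A$.

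**Lemma 1.** *If $(c,b)\in F(x,y)$, then $V(c,b)$ is finite and, for all $c'$ and $b'$,*
$$V(c',b)\le V(c,b)-\langle x,c'-c\rangle,\qquad V(c,b')\ge V(c,b)+\langle y,b'-b\rangle .$$

*Proof.* The pair $(x,y)$ is a saddle point of the function that defines $V(c,b)$, so $V(c,b)$ is its value there. Using this $x$ in the infimum gives the first inequality. Using this $y$ in the supremum gives the second. □

## 3 From Product Error Bound to Fast Convergence

Assumption 1 is in force in this section. For $v=(c,b)\in F(z)$, define
$$P=\langle c,x\rangle+V(c,0)-V^\star,\qquad D=\langle b,y\rangle-V(0,b)+V^\star .$$
If $b=0$, then $P$ is the primal suboptimality of $x$. If $c=0$, then $D$ is the dual suboptimality of $y$. In general, each satisfies the subgradient inequality of a minimization problem up to interaction terms.

**Lemma 2.** *Let $v\in F(z)$ and $z^\star\in\mathcal Z^\star$. Then*
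$$P\le\langle c,x-x^\star\rangle,\qquad D\le\langle b,y-y^\star\rangle,\qquad P+D\ge0. \tag{3}$$
*If $P',D'$ belong to a second pair $v'\in F(z')$, then*
$$\begin{aligned}P'-P&\le\langle c',x'-x\rangle+I(c,b)-I(c',b),\\ D'-D&\le\langle b',y'-y\rangle-I(c,b)+I(c,b').\end{aligned}\tag{4}$$

*Proof.* Lemma 1 at $0\in F(z^\star)$ gives the first two inequalities in (3). At $v\in F(z)$ it gives
$$V(0,b)-\langle c,x\rangle\le V(c,b)\le V(c,0)+\langle b,y\rangle,$$
which proves the third. For (4), expand every value in Lemma 1 by the identity $V(c,b)=V(c,0)+V(0,b)-V^\star+I(c,b)$ and rearrange. □

We now describe the method. For a weight $\omega>0$, put $\tau=\omega^2/(2a)$ and $\sigma=1/(2a\omega^2)$. One PDHG step $T_\omega(x,y)=(\hat x,\hat y)$ is
$$\hat x=\operatorname{prox}_{\tau f}(x-\tau A^Ty),\qquad \hat y=\operatorname{prox}_{\sigma g}\big(y+\sigma A(2\hat x-x)\big).$$
As observed in [10], $\hat z=T_\omega z$ is equivalent to $M_\omega(z-\hat z)\in F(\hat z)$, where
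$$M_\omega=\begin{pmatrix}\tau^{-1}\mathrm{Id}&-A^T\\-A&\sigma^{-1}\mathrm{Id}\end{pmatrix}.$$

An *epoch* of length $K$ from $z$ sets $z^1=z$ and computes
$$\hat z^i=T_\omega z^i,\qquad z^{i+1}=\frac{i}{i+1}\,(2\hat z^i-z^i)+\frac1{i+1}\,z,\qquad i=1,\dots,K .$$
It returns $z^+=\hat z^K$ and the residual $v^+=M_\omega(z^K-\hat z^K)\in F(z^+)$.

**Algorithm 1.** Run epoch $0$ from an arbitrary point $z_{\rm in}$ with $\omega_0=1$. Then perform sweeps $j=1,2,\dots$. Sweep $j$ consists of $4j$ epochs, in which $\log_2\omega$ takes the values
$$1,\,2,\,\dots,\,j,\ \ j-1,\,\dots,\,-j,\ \ -j+1,\,\dots,\,0 .$$
Each epoch starts from the output of the previous one. We write $\omega_k$ for the weight of epoch $k$ and $(z_k,v_k)$ for its output.

**Theorem 1.** *Suppose that Assumption 1 holds and $K\ge\max\{1,12a\chi\}$. Let $R=\operatorname{dist}(z_{\rm in},\mathcal Z^\star)$. At the end of sweep $j$, that is, after $K(2j^2+2j+1)$ PDHG steps, the residual satisfies*
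$$\|v\|\le\frac{4aR}{K}\,e^{-j/1540}.$$
*In particular, $O\big(K\log^2(2+aR/(K\varepsilon))\big)$ steps give $\|v\|\le\varepsilon$.*

The absolute constants have not been optimized. For the proof, put $\kappa=K/a$ and introduce the mutually dual norms
$$\|z\|_\omega^2=\omega^{-2}\|x\|^2+\omega^2\|y\|^2,\qquad |v|_\omega^2=\omega^2\|c\|^2+\omega^{-2}\|b\|^2 .$$
Since $2|\langle Ax,y\rangle|\le a\|z\|_\omega^2$, the matrix $M=M_\omega$ satisfies
$$a\|z\|_\omega^2\le\|z\|_M^2\le3a\|z\|_\omega^2,\qquad \frac{|v|_\omega^2}{3a}\le\|v\|^2_{M^{-1}}\le\frac{|v|_\omega^2}{a}. \tag{5}$$

Part (a) of the next lemma is the known potential inequality for Halpern's iteration [11, 12]. We include its proof.

**Lemma 3.** *An epoch from $z$ with weight $\omega$ satisfies:*

(a) $\langle v^+,z-z^+\rangle\ge\frac\kappa3|v^+|_\omega^2$;

(b) $\|z^+-z\|_\omega\le\kappa|v|_\omega$ *for every* $v\in F(z)$;

(c) $\|z^+-z^\star\|_\omega\le\sqrt3\,\|z-z^\star\|_\omega$ *for every* $z^\star\in\mathcal Z^\star$.

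*Proof.* (a) Let $e^i=z^i-\hat z^i$, $d^i=z-\hat z^i$ and $\lambda_i=\langle e^i,d^i-ie^i\rangle_M$. Then $\lambda_1=0$. The recursion reads $d^{i+1}=\frac i{i+1}(d^i+e^i)+e^{i+1}$, so
$$\hat z^{i+1}-\hat z^i=\frac{d^{i+1}-(i+1)e^{i+1}}{i}-e^i=\frac{d^i-ie^i}{i+1}-e^{i+1}.$$
Pair the first expression with $e^{i+1}$ and the second with $e^i$. Since $Me^i\in F(\hat z^i)$, monotonicity gives
$$0\le\langle e^{i+1}-e^i,\hat z^{i+1}-\hat z^i\rangle_M=\frac{\lambda_{i+1}}i-\frac{\lambda_i}{i+1}.$$
Hence $\lambda_K\ge0$. This says $\langle v^+,z-z^+\rangle\ge K\|v^+\|_{M^{-1}}^2$, and (5) gives (a).

(b) By monotonicity, $N=2T_\omega-\mathrm{Id}$ is nonexpansive in $\|\cdot\|_M$. For $e=M^{-1}v$ we have $N(z+e)=z-e$. Therefore
$$\|Nz^i-z\|_M\le\|z^i-z\|_M+2\|e\|_M .$$
Induction gives $\|z^i-z\|_M\le(i-1)\|e\|_M$ and $\|Nz^i-z\|_M\le(i+1)\|e\|_M$. The point $z^+$ is the midpoint of $z^K$ and $Nz^K$, so $\|z^+-z\|_M\le K\|v\|_{M^{-1}}$. Now apply (5).

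(c) Since $Nz^\star=z^\star$, all points of the epoch stay in the $M$-ball of radius $\|z-z^\star\|_M$ around $z^\star$. Apply (5) again. □

The distance to $\mathcal Z^\star$ is an awkward potential here, because its metric changes at every restart. We use instead
$$\Phi_k=P_k+D_k+\frac\kappa6\rho_k^2,\qquad\text{where }\rho_k=|v_k|_{\omega_k}.$$
By (3), $\Phi_k\ge\kappa\rho_k^2/6$. We also write $\Theta_k=\kappa(\rho_{k-1}^2+\rho_k^2)$.

**Lemma 4.** *Let $\kappa\ge12\chi$ and $v_0\in F(z_0)$. Run epochs $k=1,2,\dots$ from $z_0$ with any weights satisfying $\frac12\le\omega_k/\omega_{k-1}\le2$. Then*
$$\Phi_k\le\Phi_{k-1}-\tfrac1{12}\Theta_k, \tag{6}$$
$$P_k\le P_{k-1}+2\Theta_k,\qquad D_k\le D_{k-1}+2\Theta_k, \tag{7}$$
$$\|z_k-z_{k-1}\|_{\omega_k}\le2\kappa\rho_{k-1}. \tag{8}$$

*Proof.* We have $|v_{k-1}|_{\omega_k}\le2\rho_{k-1}$, so (8) follows from Lemma 3(b).

The product $\|c\|\|b\|$ is unchanged when $c$ is multiplied by $\omega$ and $b$ is divided by $\omega$. Thus (2) and Cauchy–Schwarz give, at every weight,
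$$|I(c_k,b_{k-1})|+|I(c_{k-1},b_k)|\le2\chi\rho_{k-1}\rho_k\le\tfrac1{12}\Theta_k,$$
$$|I(c_{k-1},b_{k-1})|\le\tfrac12\chi\rho_{k-1}^2\le\tfrac1{24}\Theta_k .$$
Add the two inequalities in (4) and use Lemma 3(a):
$$P_k+D_k\le P_{k-1}+D_{k-1}-\tfrac\kappa3\rho_k^2+\tfrac1{12}\Theta_k .$$
This is (6).

By (8), both $\langle c_k,x_k-x_{k-1}\rangle$ and $\langle b_k,y_k-y_{k-1}\rangle$ are at most $2\kappa\rho_{k-1}\rho_k\le\Theta_k$. Using the inequalities in (4) separately now gives (7). □

The largest weight of a sweep makes $P$ small, and the smallest makes $D$ small. By (6) and (7), neither can grow back unless $\Phi$ decreases by a comparable amount. The following proof quantifies this.

*Proof of Theorem 1.* Let $z^\star$ be the saddle point nearest to $z_{\rm in}$. Lemma 3(c) gives $\|z_0-z^\star\|\le R_0:=\sqrt3R$. By (3) and Lemma 3(a),
$$\Phi_0\le\langle v_0,z_{\rm in}-z^\star\rangle-\frac\kappa6\rho_0^2\le\frac{3R^2}{2\kappa}. \tag{9}$$
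Let $\phi_j$ be the value of $\Phi$ at the end of sweep $j$, with $\phi_0=\Phi_0$. Let $H_j$ be the sum of $\Theta_k$ over sweep $j$. By (6),
$$H_j\le12(\phi_{j-1}-\phi_j). \tag{10}$$

*Movement during a sweep.* Each weight occurs at most twice in sweep $j$, so both $\sum\omega_k^2$ and $\sum\omega_k^{-2}$ are at most $4^{j+1}$. By (8) and Cauchy–Schwarz, each of $x_k$ and $y_k$ travels at most $2^{j+2}\sqrt{\kappa H_j}$ during the sweep. Throughout sweep $j$, therefore, $\|x_k-x^\star\|$ and $\|y_k-y^\star\|$ are at most
$$R_j:=R_{j-1}+2^{j+2}\sqrt{\kappa H_j}.$$
Put $B_j=4^{-j}R_j^2/\kappa$. Then $\sqrt{B_j}=\frac12\sqrt{B_{j-1}}+4\sqrt{H_j}$, which gives
$$16H_j\le B_j\le\tfrac12B_{j-1}+32H_j . \tag{11}$$

*The extreme weights.* At the epoch of sweep $j$ with $\omega_k=2^j$, inequality (3) yields
$$P_k\le\|c_k\|R_j\le2^{-j}\rho_kR_j\le\sqrt{H_jB_j}\le B_j/4 .$$
In the same way, $D_k\le B_j/4$ at the epoch with $\omega_k=2^{-j}$. Carry both estimates to the end of the sweep by (7):
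$$\phi_j\le2\big(B_j/4+2H_j\big)+H_j/6\le B_j . \tag{12}$$
By (9), $\phi_0\le B_0=3R^2/\kappa$ as well.

*Contraction.* Let $U_j=B_j+384\phi_j$, so that $385\phi_j\le U_j\le385B_j$. From (10) and (11),
$$U_j\le U_{j-1}-\tfrac12B_{j-1}\le\big(1-\tfrac1{770}\big)U_{j-1}.$$
Moreover, $U_0\le579R^2/\kappa$. Every sweep ends at weight $1$, so the residual there satisfies
$$\|v\|^2\le\frac{6\phi_j}{\kappa}\le\frac{6U_j}{385\kappa}\le\frac{16R^2}{\kappa^2}\,e^{-j/770}.\qquad\square$$

## 4 Application: Fisher Markets with Gross Substitutes

There are $m$ goods with supplies $s_j>0$ and $n$ buyers with budgets $w_i>0$. Each utility $u_i:\mathbb R^m_+\to\mathbb R_+$ is continuous, concave, homogeneous of degree one and not identically zero. The Eisenberg–Gale program is
$$\max_{x\ge0}\ \sum_iw_i\log u_i(x_i)\qquad\text{s.t.}\quad\sum_ix_i=s. \tag{13}$$

For prices $p>0$, define
$$\psi_i(p)=\max_{x\ge0}\{w_i\log u_i(x)-\langle p,x\rangle\},$$
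and let $\operatorname{Dem}_i(p)=-\partial\psi_i(p)$ be the set of maximizers. By homogeneity, these are the best affordable bundles, each costs exactly $w_i$, and $\psi_i(tp)=\psi_i(p)-w_i\log t$. A vector $p^\star>0$ is an *equilibrium price* if some bundles $x_i\in\operatorname{Dem}_i(p^\star)$ sum to $s$.

**Assumption 2** (gross substitutes)**.** *Each $\psi_i$ is submodular on the positive orthant.*

For single-valued demand, this says that raising one price never lowers the demand for another good. It holds for Cobb–Douglas utilities and for CES utilities with exponent in $(0,1)$. It also holds for linear utilities, where $\psi_i(p)=w_i\max_j\log(u_{ij}/p_j)+\text{const}$.

We apply PDHG to the Lagrangian of (13), with prices confined to a box $\mathcal P=[\ell,h]^m$, $0<\ell<h$. This is problem (1) with $y=p$, $a=\sqrt n$ and
$$f(x)=-\sum_iw_i\log u_i(x_i)\ \text{ on }x\ge0,\qquad Ax=\sum_ix_i,\qquad g(p)=\langle s,p\rangle\ \text{ on }\mathcal P. \tag{14}$$
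A step consists of one proximal problem per buyer, as in [4], and a clipped price update. For a linear utility, the proximal problem is solved by sorting $m$ breakpoints and solving one quadratic equation.

**Theorem 2.** *Suppose that Assumption 2 holds, and normalize $s=\mathbf 1$ and $\sum_iw_i=1$. Suppose that $\Lambda\ge2$ is given and that there is an equilibrium price with $\min_jp^\star_j\ge1/\Lambda$. Let $0<\varepsilon\le\frac14$. Then $\lceil3\log\Lambda\rceil+1$ runs of Algorithm 1 on (14), with the units of the goods changed between runs, take*
$$O\Big(m\sqrt n\,\big(\log^3\Lambda+\log^2(1/\varepsilon)\big)\Big)$$
*PDHG steps in total, with an absolute implied constant. They return $(x,p)$ such that, for all $j$,*
$$|\log(p_j/p_j^\star)|\le\varepsilon,\qquad\Big|\sum_ix_{ij}-1\Big|\le\varepsilon,$$
*and $x_i\in\operatorname{Dem}_i(\pi_i)$ for some prices $\pi_i$ with $|\log(\pi_{ij}/p_j)|\le\varepsilon$.*

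For linear utilities, $u_{ij}/p_j^\star\le u_i(x_i^\star)/w_i\le\sum_ku_{ik}/w_i$. Suppose the $u_{ij}$ are integers in $[0,U]$, the budgets are proportional to integers in $[1,U]$, and every good is valued by some buyer. Then $\Lambda=2nmU^2$ is valid, and the number of steps is polynomial in the input length and $\log(1/\varepsilon)$.

The proof compares prices across a gap in their ratios. Level-set arguments of this kind are standard for L-convex functions [13].

**Lemma 5.** *Let $\varphi:\mathbb R^E\to\mathbb R$ be submodular, where $E$ is finite, and suppose $\varphi(q+t\mathbf 1)=\varphi(q)-wt$ for all $q$ and $t$. Suppose that $q_j-q'_j>\theta$ for $j\in S$ and $q_j-q_j'<\theta$ for $j\notin S$. Then, for all small $t>0$,*
$$\varphi(q'+t\mathbf 1_S)-\varphi(q')\le\varphi(q)-\varphi(q-t\mathbf 1_S). \tag{15}$$
*Consequently, under Assumption 2, let $x\in\operatorname{Dem}_i(\pi)$ and $x'\in\operatorname{Dem}_i(\pi')$. If $\log(\pi_j/\pi'_j)$ is above $\theta$ on $S$ and below $\theta$ off $S$, then*
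$$\sum_{j\in S}\pi_jx_j\le\sum_{j\in S}\pi'_jx'_j. \tag{16}$$

*Proof.* Let $J(q)=\varphi(q+t\mathbf 1_S)-\varphi(q)$. By submodularity, $J$ is nonincreasing in the coordinates outside $S$. We also have
$$J(q)=-wt-\big[\varphi(q)-\varphi(q-t\mathbf 1_{E\setminus S})\big],$$
so $J$ is nondecreasing in the coordinates in $S$. For small $t$ it follows that $J(q')=J(q'+\theta\mathbf 1)\le J(q-t\mathbf 1_S)$, which is (15).

Now take $\varphi(q)=\psi_i(e^q)$, $q=\log\pi$ and $q'=\log\pi'$. The subgradient inequalities for $\psi_i$ turn (15) into
$$-(e^t-1)\sum_{j\in S}\pi_j'x_j'\le-(1-e^{-t})\sum_{j\in S}\pi_jx_j .$$
Divide by $t$ and let $t\downarrow0$. □

**Lemma 6.** *Suppose that Assumption 2 holds. Let $p,p'>0$, $x_i'\in\operatorname{Dem}_i(p')$ and $x_i\in\operatorname{Dem}_i(\pi_i)$, where $|\log(\pi_{ij}/p_j)|\le\eta_j$. Put $X=\sum_ix_i$, $X'=\sum_ix'_i$ and $r_j=\log(p_j/p_j')$. Suppose that $\gamma\ge0$ satisfies, for every $j$,*
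$$\begin{aligned}r_j>\gamma&\ \Longrightarrow\ X_j>0\ \text{ and }\ X_j'\le e^\gamma X_j,\\ r_j<-\gamma&\ \Longrightarrow\ X'_j>0\ \text{ and }\ X_j\le e^\gamma X'_j.\end{aligned}$$
*Then $\|r\|_\infty\le\gamma+2\sum_j\eta_j$.*

*Proof.* Suppose that $\max_jr_j>\gamma+2\sum_j\eta_j$. The intervals $[r_j-\eta_j,r_j+\eta_j]$ have total length $2\sum_j\eta_j$, so some $\theta\in(\gamma,\max_jr_j)$ lies in none of them. The set $S=\{j:r_j>\theta\}$ is nonempty, and (16) applies to every buyer with this same $S$. Summing over buyers,
$$e^\theta\sum_{j\in S}p_j'X_j\le\sum_i\sum_{j\in S}\pi_{ij}x_{ij}\le\sum_{j\in S}p_j'X_j'\le e^\gamma\sum_{j\in S}p_j'X_j .$$
The last sum is positive, which contradicts $\theta>\gamma$.

If $\min_jr_j<-\gamma-2\sum_j\eta_j$, choose an uncovered point $-\theta\in(\min_jr_j,-\gamma)$ and let $S=\{j:r_j<-\theta\}$. Applying (16) with the two price vectors exchanged gives
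$$\sum_{j\in S}p'_jX'_j\le\sum_i\sum_{j\in S}\pi_{ij}x_{ij}\le e^{\gamma-\theta}\sum_{j\in S}p_j'X_j',$$
which is again impossible. □

**Proposition 1.** *Under Assumption 2, problem (14) has a saddle point and satisfies Assumption 1 with $\chi=4mh/\ell$.*

*Proof.* Let $\|c\|\le\ell/2$, and write $X=\sum_ix_i$ and $d=s-b$. The inclusion $(c,b)\in F(x,p)$ says that $p\in\mathcal P$ and
$$x_i\in\operatorname{Dem}_i(p-c_i),\qquad p_j>\ell\Rightarrow X_j\ge d_j,\qquad p_j<h\Rightarrow X_j\le d_j. \tag{17}$$
These are the optimality conditions of
$$V(c,b)=\max_{p\in\mathcal P}\Big\{-\sum_i\psi_i(p-c_i)-\langle d,p\rangle\Big\}.$$
The maximum is attained, so the case $(c,b)=0$ provides a saddle point.

Suppose that $d$ has no zero entry. Let $p$ be a maximizer for $(c,b)$ and $p'$ one for $(0,b)$, with total demands $X$ and $X'$ as in (17). If $p_j>p'_j$, then $X_j\ge d_j\ge X'_j\ge0$, and hence $X_j>0$. The case $p_j<p_j'$ is symmetric.

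Since $|\log(1-t)|\le2|t|$ for $|t|\le\frac12$, Lemma 6 applies with $\gamma=0$ and
$$\eta_j=\frac2\ell\max_i|c_{ij}|,\qquad\sum_j\eta_j\le\frac{2\sqrt m}{\ell}\|c\| . \tag{18}$$
As $|p_j-p_j'|\le h|r_j|$, we obtain
$$\|p-p'\|\le\frac{4mh}{\ell}\,\|c\|. \tag{19}$$
If $\|c\|>\ell/2$, then (19) holds for any $p,p'\in\mathcal P$, because $\|p-p'\|\le h\sqrt m$.

Now fix $c\in\mathcal C$ and any $b$. The function $V(c,\cdot)$ is finite somewhere by Lemma 1. Since $\mathcal P$ is compact, it is finite, convex and Lipschitz everywhere. Maximizing prices exist by upper semicontinuity, and they are subgradients of $V(c,\cdot)$.

For almost every $t\in[0,1]$, the derivative of $V(c,tb)-V(0,tb)$ is therefore $\langle b,p-p'\rangle$, where $p$ and $p'$ are maximizers for $(c,tb)$ and $(0,tb)$. Because $s>0$, the vector $s-tb$ has a zero entry for only finitely many $t$. Integrating over $t$ and using (19) proves (2). □

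If a box containing $p^\star$ is known, one run of Algorithm 1 suffices, at a cost proportional to $h/\ell$. To remove this factor we use a small moving box, in the spirit of steepest descent for L-convex functions [14].

*Proof of Theorem 2.* Since $\sum_jp_j^\star=1$, we have $p^\star\le\mathbf 1$ and $m\le\Lambda$.

*One stage.* A stage receives a tolerance $\delta\le\frac14$ and an estimate $\tilde p$ with
$$\Delta:=\|\log\tilde p-\log p^\star\|_\infty\le\log\Lambda .$$
Measure each good in the unit that costs $1$ at prices $\tilde p$. This preserves Assumption 2. The supplies become $s_j=\tilde p_j\ge\Lambda^{-2}$, and the equilibrium prices become $p'_j=p_j^\star/\tilde p_j\in[e^{-\Delta},e^{\Delta}]$.

Run Algorithm 1 with $\mathcal P=[\frac12,2]^m$, $z_{\rm in}=(0,\mathbf 1)$ and $K=\lceil192\,m\sqrt n\rceil$. Stop when a sweep ends with $\|v\|\le\delta/(16\Lambda^2)$.

Proposition 1 gives $\chi=16m$, so Theorem 1 applies. At a saddle point the buyers spend a total of $1$ at prices at least $\frac12$. Hence $\|x^\star\|\le2$, $R\le\sqrt{m+4}$ and $4aR/K\le1$. The stage therefore takes $O(m\sqrt n\log^2(\Lambda/\delta))$ steps.

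*Its accuracy.* The output satisfies (17) with $|d_j/s_j-1|\le\delta/16$, and so $|\log(d_j/s_j)|\le\delta/2$. By (18), $2\sum_j\eta_j\le8\sqrt m\,\|c\|\le\delta/2$.

Compare the output with the equilibrium, for which $X'=s$, and set
$$\gamma=\max\{\Delta-\log2,\,0\}+\delta/2 .$$
If $r_j>\gamma$, then $p_j>\frac12$, so $X_j\ge d_j\ge e^{-\gamma}s_j$. If $r_j<-\gamma$, then $p_j<2$, so $X_j\le d_j\le e^\gamma s_j$. Lemma 6 gives
$$\|r\|_\infty\le\max\{\Delta-\log2,\,0\}+\delta. \tag{20}$$

*The sequence of stages.* Start from $\tilde p=\mathbf 1$ and use $\delta=\frac14$. After each stage, take its output price, in the original units, as the new estimate. By (20), the new $\Delta$ is at most $\max\{\Delta-\frac13,\frac14\}$. Thus $\Delta\le\log\Lambda$ throughout, and $\Delta\le\frac14$ after $\lceil3\log\Lambda\rceil$ stages.

Run one more stage with $\delta=\varepsilon$. Then (20) is the claimed price bound. In the units of this stage, $|\log p_j|\le\frac14+\varepsilon<\log2$. The box is therefore inactive, so $X=d$, which gives the clearing bound. The last claim holds with $\pi_i=p-c_i$. Adding the costs of the stages completes the proof. □

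The next result shows that weights bounded above cannot give such a rate.

**Proposition 2.** *Consider (14) with $w=s=(1,1)$, $\mathcal P=[\frac12,2]^2$ and linear utility vectors $(1+\delta,1)$ and $(1,1+\delta)$. Start at $z_0$ with $x_{ij}=\frac12$ and $p=\mathbf 1$. Run epochs as in Lemma 4, with any weights $\omega_k\le\bar\omega$. If $0<\delta\le\min\{1,6/(\kappa\bar\omega^2)\}$, then every restart point reached within $1/(384\bar\omega^2\delta)$ steps has residual at least $\delta/8$.*

*Proof.* Suppose that $x$ has only positive entries and $\|c\|\le\frac14$. By (17), $p-c_i$ is proportional to the utility vector of buyer $i$. Comparing the two buyers gives
$$\delta\le2\log(1+\delta)\le\sum_{i,j}|\log(1-c_{ij}/p_j)|\le8\|c\| .$$
Hence every positive allocation has residual at least $\delta/8$.

At $z_0$ we have $b_0=0$ and $\|c_0\|=\delta/(1+\delta/2)$. Giving good $i$ to buyer $i$ at prices $\mathbf 1$ is a saddle point at distance $1$ from $z_0$. Thus $\Phi_0\le\delta+\kappa\bar\omega^2\delta^2/6\le2\delta$. By (6), (8) and Cauchy–Schwarz,
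$$\|x_k-x_0\|\le2\bar\omega\sqrt{24\kappa k\delta}.$$
Since $\kappa=K/\sqrt2$, this is below $\frac12$ when $kK\le1/(384\bar\omega^2\delta)$. So $x_k$ is still positive. □

In this example $\operatorname{dist}(z_0,\mathcal Z^\star)\ge\frac12$. The smoothed gap at $z_0$ with parameter $\xi$, centered at the saddle point above, is at most $\delta+\delta^2/(2\xi)$. The growth constant of [1] is therefore $O(\delta)$, whereas Assumption 1 holds with $\chi=32$ for every $\delta$.

**Remark.** Assumption 2 cannot be dropped from Proposition 1. In the same market, let the buyers have Leontief utilities with requirement vectors $\alpha_1=(1+\delta,1)$ and $\alpha_2=(1,1+\delta)$. For small $(c,b)$ the allocation is $x_i=t_i(b)\alpha_i$, where $t_1\alpha_1+t_2\alpha_2=s-b$. Then
$$I(c,b)=-\sum_i\big(t_i(b)-t_i(0)\big)\langle\alpha_i,c_i\rangle .$$
Taking $b$ parallel to $(1,-1)$, $c_1$ parallel to $(1,1)$ and $c_2=0$ shows that $\chi\ge1/\delta$.

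Comparison with earlier work:

- For linear utilities, restarted PDHG on (13) converges linearly, with a restart length inversely proportional to the growth constant [4]. The linear rate of projected gradient depends on a Hoffman constant [15]. Proportional response has an $O(1/k)$ guarantee [16].
- Tâtonnement converges quickly for gross substitutes with bounded elasticities [17], a condition that excludes linear utilities.
- The closest result in spirit is [18], a first-order method for linear programs whose complexity is polynomial in a circuit imbalance measure. That measure does not explain Theorem 2. Once the utilities are introduced as variables, it is at least of order $1/\delta$ in Proposition 2.
- Polynomial algorithms of other kinds are known, including interior-point methods for linear markets [19] and ascending-price methods for gross substitutes [20]. We do not claim the best running time among all algorithms. To our knowledge, Theorem 2 is the first bound for PDHG on (13) that is polynomial in the input length and $\log(1/\varepsilon)$. We do not analyze rounding errors or claim that its exponents are optimal.

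## 5 Application: Quasi-Linear Markets and Polymatroids

Without budget effects, no price box is needed. Consider
$$\min_x\ \sum_{i=1}^nf_i(x_i)\qquad\text{s.t.}\quad\sum_ix_i=s\in\mathbb R^m, \tag{21}$$
where each $f_i$ is closed, proper and convex with bounded domain. This is (1) with $g(p)=\langle s,p\rangle$ and $a=\sqrt n$. Put $\psi_i(p)=f_i^*(-p)$, which is finite everywhere.

The substitutes condition is now that each map $(q_0,q)\mapsto\psi_i(q-q_0\mathbf 1)$ is submodular on $\mathbb R^{1+m}$. In the language of [13], $\psi_i$ is $\mathrm L^\natural$-convex.

**Theorem 3.** *Suppose that (21) has a saddle point and satisfies this substitutes condition. Then Assumption 1 holds with $\chi=2m$. Algorithm 1 with $K=\lceil24m\sqrt n\rceil$ reaches residual $\varepsilon$ in $O(m\sqrt n\log^2(2+R/\varepsilon))$ steps.*

*Proof.* We have $V>-\infty$ because the $\psi_i$ are finite. If $b\in\mathcal B$, then $s-b=\sum_ix_i$ for some $x\in\operatorname{dom}f$, so $V(c,b)<\infty$.

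For $\mu>0$, let
$$V_\mu(c,b)=\max_p\Big\{-\sum_i\psi_i(p-c_i)-\langle s-b,p\rangle-\frac\mu2\|p\|^2\Big\}.$$
Its unique maximizer is $p=\nabla_bV_\mu(c,b)$. There are $x_i\in-\partial\psi_i(p-c_i)$ with $X=\sum_ix_i=s-b+\mu p$. Define $p'$, $x_i'$ and $X'$ in the same way for $(0,b)$. Put $r=p-p'$ and $\eta_j=\max_i|c_{ij}|$.

Suppose that $\max_jr_j>2\sum_j\eta_j$. Choose $\theta\in(0,\max_jr_j)$ outside all intervals $[r_j-\eta_j,r_j+\eta_j]$, and let $S=\{j:r_j>\theta\}$. Apply (15) to $\varphi(q_0,q)=\psi_i(q-q_0\mathbf 1)$, with $w=0$, at the points $(0,p-c_i)$ and $(0,p')$. The subgradient inequalities give $\sum_{j\in S}x_{ij}\le\sum_{j\in S}x'_{ij}$. Summing over $i$ yields $\mu\sum_{j\in S}r_j\le0$, a contradiction.

The negative side is symmetric. Hence $\|r\|\le2\sqrt m\sum_j\eta_j\le2m\|c\|$. Integrating along the segment from $0$ to $b$ proves (2) for $V_\mu$. Let $\mu\downarrow0$ and apply Theorem 1. □

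For example, take $n=2$ and $s=0$. Let $f_1$ be a linear function restricted to a polymatroid $Q_1$, and let $f_2$ be the indicator of $-Q_2$ for a second polymatroid $Q_2$. The substitutes condition holds [13], and a saddle point exists by linear programming duality. Weighted polymatroid intersection on $m$ elements is thus solved to residual $\varepsilon$ with $O(m\log^2(2+R/\varepsilon))$ Euclidean projections onto each polymatroid. Rates depending only on the dimensions were obtained in [21] for alternating projections on the related best-approximation problem, which has no linear objective.

## References

[1] H. Liu and J. Li. Bridging primal and primal-dual analyses: From error bounds to quadratic growth. Preprint.

[2] O. Fercoq. Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient. arXiv:2206.03041, 2022.

[3] A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision*, 40:120–145, 2011.

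[4] H. Liu, Y. Huang, H. Li, D. Ge, and Y. Ye. PDHCG: A scalable first-order method for large-scale competitive market equilibrium computation. arXiv:2506.06258, 2025.

[5] L. Ding, H. Lu, and J. Yang. On the local linear convergence of operator splitting methods for conic programming. arXiv:2608.16054, 2026.

[6] H. Lu and J. Yang. Restarted Halpern PDHG for linear programming. arXiv:2407.16144, 2024.

[7] D. Applegate, M. Díaz, O. Hinder, H. Lu, M. Lubin, B. O'Donoghue, and W. Schudy. Practical large-scale linear programming using primal-dual hybrid gradient. *NeurIPS*, 2021.

[8] D. W. Peaceman and H. H. Rachford. The numerical solution of parabolic and elliptic differential equations. *J. SIAM*, 3, 1955.

[9] D. S. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *J. ACM*, 37, 1990.

[10] B. He and X. Yuan. Convergence analysis of primal-dual algorithms for a saddle-point problem: From contraction perspective. *SIAM J. Imaging Sci.*, 5, 2012.

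[11] J. Diakonikolas. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. *COLT*, 2020.

[12] D. Kim. Accelerated proximal point method for maximally monotone operators. *Math. Program.*, 190, 2021.

[13] K. Murota. *Discrete Convex Analysis*. SIAM, 2003.

[14] V. Kolmogorov and A. Shioura. New algorithms for convex cost tension problem with application to computer vision. *Discrete Optim.*, 6, 2009.

[15] Y. Gao and C. Kroer. First-order methods for large-scale market equilibrium computation. *NeurIPS*, 2020.

[16] B. Birnbaum, N. R. Devanur, and L. Xiao. Distributed algorithms via gradient descent for Fisher markets. *EC*, 2011.

[17] R. Cole and L. Fleischer. Fast-converging tatonnement algorithms for one-time and ongoing market problems. *STOC*, 2008.

[18] R. Cole, C. Hertrich, Y. Tao, and L. A. Végh. A first order method for linear programming parameterized by circuit imbalance. arXiv:2311.01959, 2023.

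[19] Y. Ye. A path to the Arrow–Debreu competitive market equilibrium. *Math. Program.*, 111, 2008.

[20] X. Bei, J. Garg, and M. Hoefer. Ascending-price algorithms for unknown markets. *ACM Trans. Algorithms*, 15, 2019.

[21] R. Nishihara, S. Jegelka, and M. I. Jordan. On the convergence rate of decomposable submodular function minimization. *NeurIPS*, 2014.
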